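# Split deliveries versus storage in inventory routing: Tight asymptotic bounds for constant demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the benefit of split deliveries in the inventory routing problem depends on the storage available at the customers, under the maximum level policy. Suppose that no demand exceeds the vehicle capacity, that the supplier can cover the demand, and that each customer can store $\sigma$ periods of demand and starts with at least $\sigma-1$. For constant demands and $1\le\sigma\le2$, the asymptotic worst-case ratio between the fleets needed in the long run without and with split deliveries is exactly

$$\rho(\sigma)=\max\left\{4-2\sigma,\ \left(\sqrt{2\sigma}-\sqrt{\sigma-1}\right)^2\right\}.$$

The same function is the tight asymptotic bound for long-run routing costs when one tour through all customers is negligible compared with the radial lower bound. It falls from 2 at $\sigma=1$ to about 1.05 at $\sigma=3/2$, and first reaches 1 at $\sigma=2$. At every instance size, splitting saves at most one vehicle if $\sigma=2$ and none if $\sigma=3$. The last result follows from a rounding algorithm that also handles time-varying demands. It makes any plan that delivers at most one vehicle load per customer and period unsplit, without adding a vehicle. The additional storage and initial stock of each customer are less than twice its largest delivery.

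**KEYWORDS**

fleet size, inventory routing problems, matrix rounding, maximum-level, split deliveries, worst-case analysis

## 1 | INTRODUCTION

In the inventory routing problem (IRP), a supplier keeps a set of customers in stock over a sequence of periods by choosing both the quantities to deliver and the routes of its vehicles. The problem goes back to Bell et al. [7], and its standard multi-period version is due to Archetti et al. [3]. We refer to [9] for a survey.

A delivery is *split* when several vehicles serve one customer in the same period [12]. Splitting helps to fill the vehicles. For a single period, Archetti et al. [4] proved that forbidding it can double the routing cost and can do no worse. In the IRP, however, there is a second way to fill a vehicle: deliver more than the current demand and leave the excess in stock. A manager who wants to spare customers the inconvenience of split deliveries needs to know how far the second device can replace the first.

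Dinh et al. [10] carried out a worst-case and computational comparison of split and unsplit deliveries in the IRP. Assuming an ample fleet, they proved a tight cost ratio of 2 when no storage capacity exceeds the vehicle capacity. They also showed that holding costs can make the ratio unbounded when storage is larger. Their experiments point in the opposite direction. On instances with large demands and a distant depot, forbidding splits costs 36.78% on average when customers store one period of demand, but only 1.22% when they store two or three. The known bounds do not explain this drop, and they do not say how many vehicles splitting saves.

Asymptotic analyses of inventory routing have mainly considered policies that assign customers permanently to regions, either allowing a customer to be shared among regions [2] or not [1, 8]. In the latter case the performance depends on an underlying bin packing problem. Our plans instead regroup the customers in every period. They are related to proportionate fair scheduling [5], chairman assignment [16, 18] and unsplittable flow rounding [17], which keep cumulative errors within the size of the largest item. Here the vehicle capacity may not be exceeded at all, and the error at each customer must be bounded in terms of its own demand.

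We consider the maximum level policy with sufficient supply and demands of at most one vehicle load. Each customer can store $\sigma$ periods of demand and starts with at least $\sigma-1$. Our contributions are the following:

- For constant demands and every $\sigma\in[1,2]$, we prove that the asymptotic worst-case ratio between the unsplit and split fleet sizes is exactly $\rho(\sigma)$.
- We prove the same tight bound for long-run routing costs when the radial cost dominates the length of a tour through all customers. One plan achieves both guarantees.
- For constant demands, we prove that splitting saves at most one vehicle when $\sigma=2$, and none when $\sigma=3$. For every $\sigma<2$ it can save a constant fraction of the fleet.
- For arbitrary demands, we give a polynomial-time algorithm that removes all splits from a plan delivering at most one vehicle load per customer and period. It needs no additional vehicle, and its safety stocks do not grow with the horizon or the number of customers.

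Section 2 describes the problem, and Section 3 gives its formulation and basic properties. Section 4 contains the worst-case analysis for constant demands, and Section 5 the rounding algorithm. Section 6 discusses the sensitivity to storage, and Section 7 concludes.

## 2 | PROBLEM DESCRIPTION

We use the model of [10]. Node 0 is the supplier and $N'=\{1,\dots,n\}$ is the set of customers. Travel costs $c_{ij}\ge0$ are symmetric and satisfy the triangle inequality. Customer $i$ has a maximum inventory level $U_i$, an initial level $I_i^0\le U_i$ and a demand $r_{it}$ in period $t=1,\dots,H$. The supplier starts with $I_0^0$ units and receives $r_{0t}$ in period $t$. The unit holding cost at node $i$ is $h_i$.

Each vehicle performs at most one route per period, from and to node 0. Quantities are measured in vehicle loads, so the vehicle capacity is 1. A plan is *unsplit* (US) if each customer is visited by at most one vehicle per period. A *split* (SP) plan has no such restriction.

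For $\sigma\ge1$, we call an instance a **$\sigma$-instance** if there are numbers $d_i\in(0,1]$ such that

$$r_{it}\le d_i,\qquad U_i\ge\sigma d_i,\qquad I_i^0\ge(\sigma-1)d_i,$$

and the supplier can cover the demand, that is, $I_0^0+\sum_{\tau\le t}r_{0\tau}\ge\sum_{\tau\le t}\sum_{i\in N'}r_{i\tau}$ for all $t$. Some initial stock must be assumed, since otherwise the first period alone is a bin packing problem.

A $\sigma$-instance is **stationary** if $r_{it}=d_i=r_i$ for all $t\ge1$. For stationary instances, $K^{\rm US}$ and $K^{\rm SP}$ denote the smallest fleets that admit a feasible plan for every horizon. We denote by $z^{\rm US}$ and $z^{\rm SP}$ the upper limits, as $H\to\infty$, of the minimum routing cost per period with an unrestricted fleet. Finally, we set

$$R=\sum_{i\in N'}r_i,\qquad {\rm RAD}=\sum_{i\in N'}2c_{0i}r_i,$$

and write TSP for the length of a shortest tour through all nodes.

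## 3 | FORMULATION AND BASIC PROPERTIES

Let $q_{it}\ge0$ be the total quantity delivered to customer $i$ in period $t$. Under the maximum level policy, the customer constraints are

$$I_i^t=I_i^{t-1}+q_{it}-r_{it},\tag{1}$$

$$0\le I_i^t\le U_i-r_{it}.\tag{2}$$

In addition, no route carries more than 1, and the supplier never runs out of stock.

A **$\sigma$-schedule** consists of routes of load at most 1, deliveries and levels that satisfy (1) and

$$0\le I_i^t\le(\sigma-1)d_i\qquad\text{for all }t\ge0.$$

Its initial levels may be chosen freely. The following lemma shows that it suffices to construct such schedules.

**Lemma 1.** *Suppose that some deliveries and levels $\bar I_i^t$ satisfy (1) and (2), with $\bar I_i^0\le I_i^0$. After cancelling the first $I_i^0-\bar I_i^0$ units delivered to each customer $i$, the deliveries satisfy (1) and (2) from the initial levels $I_i^0$. In particular, a $\sigma$-schedule yields a feasible plan for a $\sigma$-instance, with the same routes.*

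*Proof.* The new levels are

$$I_i^t=\max\Big\{\bar I_i^t,\ I_i^0-\sum_{\tau\le t}r_{i\tau}\Big\},\tag{3}$$

and they satisfy (2). For a $\sigma$-schedule in a $\sigma$-instance, they never exceed $I_i^0$. Cumulative deliveries are therefore at most cumulative demands, which the supplier can cover. ∎

**Lemma 2.** *In a $\sigma$-schedule for constant demands, a customer with demand $r$ can be replaced by any set of customers with total demand at most $r$, without adding vehicles or splits.*

*Proof.* Give each new customer $i$ the fraction $r_i/r$ of every delivery and every level of the old customer, using the same vehicles. ∎

We also use a known rounding result (Knuth [15]; see also Doerr et al. [11, Theorem 1]).

**Lemma 3.** *The entries of a real matrix can each be rounded to their floor or ceiling so that the sum of every initial segment of every row and column changes by less than 1. For rational data, this takes polynomial time.*

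Finally, we recall two standard routing bounds [14]. A route that delivers quantities $q_i$ costs at least $\sum_i2c_{0i}q_i$. If a tree of length $\ell$ contains customer $i$, any subset of its customers can be visited by a route of cost at most $2c_{0i}+2\ell$.

In a stationary instance, customer $i$ must receive at least $Hr_i-I_i^0$ units, and delivering $r_i$ in every period is a split $\sigma$-schedule. Hence

$$K^{\rm SP}=\lceil R\rceil,\qquad z^{\rm SP}\ge{\rm RAD}.\tag{4}$$

## 4 | WORST-CASE ANALYSIS

All instances in this section are stationary. For $1\le\sigma\le2$, let

$$\varphi(\sigma)=\left(\sqrt{2\sigma}-\sqrt{\sigma-1}\right)^2,\qquad \rho=\rho(\sigma)=\max\{4-2\sigma,\varphi(\sigma)\}.$$

The function $\varphi$ decreases from 2 to 1. The first term attains the maximum for $\sigma\le25/17$, and the second for $\sigma\ge25/17$.

If $a=2\sigma-1/r>0$, the inequality between arithmetic and geometric means gives

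$$f(r):=\frac{(\sigma+1)r-1}{r(2\sigma r-1)}=3\sigma-1-a-\frac{2\sigma(\sigma-1)}{a}\le\varphi(\sigma),\tag{5}$$

with equality when $a=\sqrt{2\sigma(\sigma-1)}$.

### 4.1 | Fleet size

We begin with identical customers. They will alternate between building up stock while served alone and drawing it down while sharing a vehicle.

**Lemma 4.** *Let $1\le\sigma\le2$ and $1/2<r\le1$. Any $g$ customers with demand $r$ have an unsplit $\sigma$-schedule with at most $\rho gr+1$ vehicles.*

*Proof.* Set

$$B=(\sigma-1)r,\qquad e=r-\tfrac12,\qquad s=1-r.$$

Levels must stay in $[0,B]$. A customer receiving a full load gains $s$ units of stock, while two customers sharing a full load lose $2e$ units together.

If $r=1$ or $e>B$, use one vehicle per customer. This suffices because $e>B$ means $1/r<4-2\sigma$. Otherwise, let $v=B-e\ge0$ and write $e=js+u$, with $j\ge0$ an integer and $0<u\le s$. Define

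$$b=\max\{u,\min\{s,\,u+v,\,2v\}\},\qquad y=u/b\in(0,1].$$

Then $b\le s$ and $js+b\le B$. Moreover, $y=1$ or $b\le2v$.

*The schedule.* Let $m=\lfloor g/(2(1+j+y))\rfloor$. We build a ring of $m$ stations, numbered $0,\dots,m-1$, each with two positions. For $k=1,\dots,m$, two lanes join the two positions of station $k-1$ to those of station $k \bmod m$. Of these lanes,

$$\lceil2yk\rceil-\lceil2y(k-1)\rceil\in\{0,1,2\}$$

have $j+1$ intermediate positions, and the others have $j$. The ring has $\lceil2m(1+j+y)\rceil\le g$ positions in total.

Place one customer in each position, and move every customer forward by one position in each period. The two customers at a station share a vehicle. Every other customer has its own vehicle, and those outside the ring receive exactly $r$. Thus $g-m$ vehicles are used.

We specify the deliveries by assigning an end-of-period level to each position. Along a lane, the level rises by $s$ at each of the first $j$ positions, and by $b$ at position $j+1$ if it exists. These deliveries are at most 1, and the total gain along a lane is at most $B$.

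For $0\le k\le m$, let $J_k=b(\lceil2yk\rceil-2yk)$. We have $0\le J_k\le2v$, because $y=1$ or $b\le 2v$. Since $e=js+yb$, the gains of the two lanes leaving station $k-1$ satisfy

$$J_{k-1}+(\text{sum of the two gains})=J_k+2e\le2B.$$

We can therefore divide $J_{k-1}$ between the two positions of station $k-1$ so that all levels in both lanes stay in $[0,B]$. The customers at the ends of these lanes enter the next station with a total stock of $J_k+2e$. They leave it with $J_k$, or with $J_0=0$ if $k=m$. Hence they receive at most $2r-2e=1$ together, and each receives at least $r-B\ge0$. This is an unsplit $\sigma$-schedule.

*The number of vehicles.* We have $g-m\le\theta g+1$, where $\theta=1-1/(2(1+j+y))$. Using $e=js+yb$ again,

$$\frac{\theta}{r}=1+\frac{y(s-b)}{r(1+j+y)}.\tag{6}$$

It remains to show that $\theta/r\le\rho$. This is clear if $b=s$, so assume $b<s$. Let $\eta=\max\{0,3-2\sigma\}\le\rho-1$, and note that

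$$s-2v=(3-2\sigma)r\le\eta r.\tag{7}$$

*Case 1: $u>v$.* Here $b<s$ implies $b\ge2v$. By (6) and (7), $\theta/r\le1+\eta/2\le\rho$.

*Case 2: $u\le v$ and $j=0$.* Here $b=u+v=B$ and $y=e/B$. Thus $\theta=(B/2+e)/(B+e)$, so $\theta/r=f(r)\le\rho$ by (5).

*Case 3: $u\le v$ and $j\ge1$.* Here $b=u+v=v/(1-y)$ and $y\le1/2$. Since $e>s$, we have $r>3/4$ and $s/r<1/3$. Also, $B=js+b<e+s=1/2$, which gives $\sigma<5/3$. Consequently,

$$\rho-1\ge\varphi(5/3)-1=3-\tfrac43\sqrt5>0.018.$$

By (7), $b\ge(s-\eta r)/(2(1-y))$. The maximum of $y(1-2y)/(1-y)$ on $[0,1/2]$ is $3-2\sqrt2$, so

$$y(s-b)\le\frac s2\cdot\frac{y(1-2y)}{1-y}+\frac{\eta ry}{2(1-y)}\le\frac{3-2\sqrt2}{2}\,s+\eta ry.$$

The denominator in (6) is at least $r(2+y)$. Therefore

$$\frac\theta r-1\le\frac{3-2\sqrt2}{12}+\frac\eta5\le\frac45(0.018)+\frac15\eta\le\rho-1.\qquad∎$$

The following theorem extends the bound to arbitrary constant demands and shows that it cannot be improved.

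**Theorem 1.** *Let $1\le\sigma\le2$. Every stationary $\sigma$-instance satisfies*

$$K^{\rm US}\le\rho(\sigma)R+3\sqrt R+3.$$

*The coefficient is tight: there are stationary $\sigma$-instances with $R\to\infty$ and $K^{\rm US}/K^{\rm SP}\to\rho(\sigma)$.*

*Proof.* Repeatedly merge two customers whose total demand is at most 1. At the end, at most one merged customer has demand at most $1/2$, and we give it its own vehicle. Fewer than $2R$ others remain.

We apply linear grouping [13] to these. Sort them by demand and form consecutive groups of size $g=\lceil\sqrt{2R}\rceil$, the last possibly smaller. Raise each demand to the largest in its group. All these demands lie in $(1/2,1]$, so the total increase is at most $g/2$. Lemmas 4 and 2 give an unsplit $\sigma$-schedule with at most

$$\rho\left(R+\frac g2\right)+\left\lceil\frac{2R}{g}\right\rceil+1\le\rho R+2\sqrt{2R}+3$$

vehicles. Lemma 1 gives the upper bound.

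We now prove tightness. Take $n$ customers with demand $r$, $U_i=\sigma r$ and $I_i^0=(\sigma-1)r$. By (1) and (2), every feasible plan satisfies

$$(2-\sigma)r\le q_{it}\le\sigma r.$$

First, let $\sigma<3/2$ and take $r$ slightly above $1/(4-2\sigma)$. Every customer needs more than half a load in every period, so an unsplit plan uses $n=R/r$ routes per period. The factor $1/r$ is arbitrarily close to $4-2\sigma$.

Second, let $\sigma>1$ and take $r=1/\big(2\sigma-\sqrt{2\sigma(\sigma-1)}\big)$. Then $1/2<\sigma r\le1$. A route that visits $k\ge1$ customers and carries a load $w$ satisfies

$$w-(1-\sigma r)k\le2\sigma r-1.$$

Indeed, $w\le\sigma r$ if $k=1$, and $w\le1$ if $k\ge2$. An unsplit plan makes at most $nH$ visits and delivers at least $nr(H-\sigma+1)$ units. Summing over its routes shows that their number is at least

$$\frac{nH\big((\sigma+1)r-1\big)-nr(\sigma-1)}{2\sigma r-1}.$$

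Divided by $H$, this tends to $Rf(r)=R\varphi(\sigma)$ as $H\to\infty$. Letting $n\to\infty$ and using (4) completes the proof. ∎

### 4.2 | Routing cost

The schedule above ignores geography. Applying it separately to segments of a tour controls the routing cost as well.

**Theorem 2.** *Let $1\le\sigma\le2$ and $0<\epsilon\le1$. For every horizon, a stationary $\sigma$-instance has an unsplit plan with at most $(\rho+\epsilon)R+21/\epsilon$ vehicles whose routing cost in each period is at most*

$$(\rho+\epsilon)\,{\rm RAD}+\frac{315}{\epsilon^2}\,{\rm TSP}.$$

*Consequently, $\limsup z^{\rm US}/z^{\rm SP}\le\rho(\sigma)$ along any sequence of such instances with ${\rm TSP}/{\rm RAD}\to0$, and the bound is tight.*

*Proof.* Let $M=36/\epsilon^2$. Follow a shortest tour and divide the customers into consecutive blocks, closing a block as soon as its demand reaches $M$. Apply the schedule of Theorem 1 to each block.

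A closed block $S$ has demand $R_S\in[M,M+1)$. Its number of vehicles is at most

$$\rho R_S+6\sqrt{R_S}\le(\rho+\epsilon)R_S\le111/\epsilon^2.$$

Each of its routes costs at most $2\min_{i\in S}c_{0i}+2\ell_S$, where $\ell_S$ is the length of the tour segment through $S$. Since $\sum_S\ell_S\le{\rm TSP}$, the closed blocks cost at most $(\rho+\epsilon){\rm RAD}+222\,{\rm TSP}/\epsilon^2$.

The remaining block has $R_S<M$ and uses at most $\rho R_S+21/\epsilon\le93/\epsilon^2$ vehicles. Each of its routes costs at most TSP. Adding the contributions proves the first statement, and the second follows from (4).

For tightness, place all customers of the instances in Theorem 1 at one point, at distance 1 from the supplier. Every route costs 2, so $z^{\rm SP}\le2\lceil R\rceil$ and ${\rm TSP}/{\rm RAD}=1/R$. The lower bounds on the number of unsplit routes give the claim. ∎

The condition ${\rm TSP}/{\rm RAD}\to0$ holds, for example, when $n\to\infty$ in a bounded region of the plane, with demands and distances to the supplier bounded away from zero. In that case ${\rm TSP}=O(\sqrt n)$ and ${\rm RAD}=\Omega(n)$.

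Inventory costs can be included as follows. The total stock in the system does not depend on the plan, so the inventory cost of period $t$ is a constant plus $\sum_i(h_i-h_0)I_i^t$. Suppose that $h_i\ge h_0$ for all $i$. By (3), the inventory cost of our plan exceeds that of any feasible plan by at most $(\sigma-1)\sum_i(h_i-h_0)r_i$ per period. With equal holding costs, there is no increase.

### 4.3 | Two periods of storage

By Theorem 1, $\sigma=2$ is the least storage at which splitting has no asymptotic effect on the fleet. The following theorem shows that the remaining effect is at most one vehicle, whatever the size of the instance.

**Theorem 3.** *Every stationary 2-instance satisfies $K^{\rm US}\le K^{\rm SP}+1$.*

*Proof.* Let us first assume that the customers form $p$ triples, each with a common demand $r=1/2+e\in(1/2,1]$. The value of $e$ may differ between triples. We show that $\lceil R\rceil$ vehicles suffice.

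Apply Lemma 3 to a matrix with $H+2$ columns and one row per triple, with all entries of that row equal to $6e$. For each triple, we obtain integers $X_t\in\{\lfloor6e\rfloor,\lceil6e\rceil\}$ whose partial sums $N_t$ satisfy

$$|N_t-6et|<1.\tag{8}$$

We will serve the triple in period $t$ with $X_t$ full loads and $3-X_t$ half loads, one for each customer. Two half loads of the triple may be pooled in one vehicle and divided unequally. All other half loads are paired arbitrarily. By the column bound in Lemma 3, the number of vehicles is at most

$$\left\lceil\frac{3p+\lceil\sum 6e\rceil}{2}\right\rceil=\left\lceil\frac{\lceil2R\rceil}{2}\right\rceil=\lceil R\rceil.$$

It remains to keep the levels of each triple in $[0,r]$.

*Case 1: $e\ge1/6$.* Assign the full loads cyclically, so that customer $k\in\{0,1,2\}$ has received $\lfloor(N_t+k)/3\rfloor$ of them by period $t$. Since $X_t\le3$, nobody receives two in one period. Starting from $(3-k)/6$, the level of customer $k$ is

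$$\frac{3-k}{6}+\frac12\left\lfloor\frac{N_t+k}{3}\right\rfloor-et.$$

By (8), this lies in $(0,2/3)\subseteq[0,r]$.

*Case 2: $e<1/6$.* Now $X_t\in\{0,1\}$. Two of the customers take turns as the *separate* customer, who receives $(1+X_t)/2$. The other two customers pool their half loads. We measure levels from $r/2$, so they must have absolute value at most $r/2$. Set

$$\lambda_t=\frac{N_t}{2}-3et\in\left(-\tfrac12,\tfrac12\right),\qquad\mu_t=\frac{\lambda_{t-1}+\lambda_t}{4},\qquad\gamma_t=\frac{X_t}{2}-e.$$

We let the level of the separate customer of period $t$ go from $m_t-\gamma_t/2$ to $m_t+\gamma_t/2$. Both levels are allowed if $|m_t|\le1/4$ when $X_t=0$, and if $|m_t|\le e$ when $X_t=1$. Choose $m_t$ as the allowed value nearest to $\mu_t$.

If $X_t=0$, then $m_t=\mu_t$. If $X_t=1$, then $\lambda_t-\lambda_{t-1}=1/2-3e$, which gives $|\mu_t|<1/8+3e/4$. In both cases,

$$|\mu_t-m_t|\le X_t/8.$$

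At the end of period $t$, the levels of the separate customers of periods $t$ and $t+1$ are now specified. Choose the third level so that the three add up to $\lambda_t$. Since $\mu_t+\mu_{t+1}=\lambda_t+(X_{t+1}-X_t)/8$, this level is

$$\lambda_t-\left(m_t+\frac{\gamma_t}2\right)-\left(m_{t+1}-\frac{\gamma_{t+1}}2\right)=(\mu_t-m_t)+(\mu_{t+1}-m_{t+1})+\frac{X_{t+1}-X_t}{8}.$$

Its absolute value is at most $(X_t+X_{t+1}+|X_{t+1}-X_t|)/8\le1/4\le r/2$.

The deliveries determined by (1) are nonnegative, because all actual levels lie in $[0,r]$. They add up to $3r+\lambda_t-\lambda_{t-1}=(3+X_t)/2$, so the pooled vehicle carries exactly 1. Periods $2,\dots,H+1$ form the required schedule.

Consider now general demands. Merge customers until any two have total demand greater than 1. If only one remains, one vehicle suffices. Otherwise, add $\nu\in\{0,1,2\}$ fictitious customers of demand 1 to make the number of customers divisible by three. Sort the demands as $a_1\ge\dots\ge a_{3p}$, form consecutive triples, and raise each demand to the largest in its triple. The total increase is

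$$\sum_{k=1}^p(2a_{3k-2}-a_{3k-1}-a_{3k})\le2a_1-a_{3p-1}-a_{3p}<1.$$

The first part of the proof gives a schedule with at most $\lceil R\rceil+\nu+1$ vehicles. Each fictitious customer receives a full load in every period, so $\nu$ vehicles can be removed. Lemmas 2 and 1 complete the proof. ∎

## 5 | A ROUNDING ALGORITHM FOR TIME-VARYING DEMANDS

We now allow arbitrary demands and start from a given split plan. The algorithm treats the binary digits of the quantities one at a time, as in [6, 11, 17]. Ordinary rounding would eventually ask a small customer to accept a change of half a vehicle load. We avoid this by attaching small deliveries to larger ones before the changes become too large.

Given numbers $d_i\in(0,1]$, let $\Delta_i$ be the largest power of two strictly smaller than $d_i$. Thus $\Delta_i<d_i\le2\Delta_i\le1$. Let $L=\log_2(1/\min_i\Delta_i)$.

**Theorem 4.** *Consider split routes of total cost $C$ that deliver quantities $q_{it}\le d_i\le1$. There are unsplit routes with quantities $q'_{it}$, computable in polynomial time for rational data, such that:*

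1. *period $t$ uses at most $\lceil\sum_iq_{it}\rceil$ vehicles and visits only customers with $q_{it}>0$;*
2. *$\left|\sum_{\tau\le t}(q'_{i\tau}-q_{i\tau})\right|<\Delta_i$ for all $i$ and $t$;*
3. *the routing cost is at most $(L+2)C+2\sum_ic_{0i}\Delta_i$.*

*If the split plan is feasible, these routes give a feasible unsplit plan once $U_i$ and $I_i^0$ are both increased by $2\Delta_i$.*

*Proof.* Let $\delta_0=2^{-L}$. Use Lemma 3 to round all $q_{it}$ to multiples of $\delta_0$. Each cumulative error is less than $\delta_0$, and the total in period $t$ is at most $\lceil\sum_iq_{it}\rceil$.

We then perform $L$ stages, with $\delta=\delta_0,2\delta_0,\dots,1/2$. In each period, the customers with a positive quantity are partitioned into *parcels*. Each parcel has a *size* and a distinguished customer, its *leader*. At the start of stage $\delta$, the following properties hold.

(a) The size $x$ of a parcel in period $t$ with leader $i$ is a positive multiple of $\delta$, and $x\le\delta\lceil q_{it}/\delta\rceil$, where $q_{it}$ is the original quantity.

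(b) The current quantities in a parcel add up to at most $x$, and that of the leader exceeds $x-\delta$.

(c) The sizes in period $t$ add up to at most $\lceil\sum_iq_{it}\rceil$.

Initially, each such customer forms its own parcel, whose size is its rounded quantity.

*One stage.* Call a parcel *odd* if $x/\delta$ is odd. If a period has an odd number of odd parcels, increase the size of one of them by $\delta$ without changing its quantities. This preserves (c), because the total was an odd multiple of $\delta$ and its bound is an even multiple. Pair the remaining odd parcels of each period, and treat each pair as follows.

- *Merge.* If one parcel has size $\delta$, add it to the other, which keeps its leader. The sizes are added.
- *Trade.* Otherwise, transfer $\delta$ units from one leader to the other and change the two sizes accordingly. Both sizes are at least $3\delta$, so (b) allows either direction.

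Every surviving odd parcel moves to an adjacent multiple of $2\delta$. Since $\delta\lceil q/\delta\rceil\le2\delta\lceil q/(2\delta)\rceil$, property (a) holds for $2\delta$. The difference between a size and the quantity of its leader grows by at most $\delta$, so (b) holds for $2\delta$. Merges and trades do not change the total in (c).

To choose the directions, form a matrix with one row per customer and one column per trade, in chronological order. Each column has entries $1/2$ for its two leaders and 0 elsewhere. Lemma 3 rounds exactly one entry of each column to 1, and that leader receives the transfer. The errors on initial row segments are multiples of $1/2$ and less than 1 in absolute value. Hence the stage changes every cumulative delivery by at most $\delta$.

*Vehicles.* After the last stage, (a)–(c) hold with $\delta=1$. Every parcel has size 1 and is assigned to one vehicle. This proves statement 1.

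*Errors.* If customer $i$ trades in stage $\delta$, its parcel has size at least $3\delta$. By (a), $2\delta<q_{it}\le d_i$, and hence $\delta\le\Delta_i/2$. Its cumulative error is therefore less than

$$\delta_0+\sum_{\text{stages }\delta\le\Delta_i/2}\delta=\Delta_i.$$

This proves statement 2.

*Routing cost.* Let $C_t$ be the cost of the split routes in period $t$. By shortcutting, any set of customers visited in that period has a tour of length at most $C_t$. In each stage, take such a tour through the leaders to be paired, and use the cheaper of its two alternating matchings. This matching has length at most $C_t/2$.

The edges of the pairs that were merged form a spanning tree on each final parcel. These trees have total length at most $LC_t/2$. The routes of period $t$ thus cost at most

$$LC_t+\sum_{\text{parcels }P}2\min_{i\in P}c_{0i}.$$

Empty space arises only from the size increases, at most one per stage, so it totals less than 1 in each period. Also, $2c_{0i}\le C_t$ for every visited customer. The cost of period $t$ is therefore at most $(L+1)C_t+\sum_i2c_{0i}q'_{it}$. Summing over $t$, and using statement 2 and $\sum_i2c_{0i}q_{it}\le C_t$, proves statement 3.

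*Feasibility.* Let $I_i^t$ be the levels of a feasible split plan. Starting from $I_i^0+\Delta_i$, the new deliveries give levels between $I_i^t$ and $I_i^t+2\Delta_i$. Apply Lemma 1 with the initial level $I_i^0+2\Delta_i$. This cancels the first $\Delta_i$ units delivered, so cumulative deliveries never exceed those of the split plan. The supplier constraints therefore hold as well. ∎

**Corollary 1.** *Every 3-instance has an unsplit plan that uses at most $\lceil\sum_ir_{it}\rceil$ vehicles in each period $t$. In particular, $K^{\rm US}=K^{\rm SP}$ for every stationary 3-instance.*

*Proof.* Apply Theorem 4 with $q_{it}=r_{it}$. The levels $\Delta_i+\sum_{\tau\le t}(q'_{i\tau}-r_{i\tau})$ lie in $(0,2d_i)$, so we obtain a 3-schedule. The claims follow from Lemma 1 and (4). ∎

Finally, two periods of storage remain sufficient for time-varying demands, up to a term that is of lower order when the fleet is large compared with $\ln H$.

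**Theorem 5.** *In a 2-instance, let $\bar R=\max_t\sum_ir_{it}$ and $\kappa=\ln(2H)$. There is an unsplit plan with at most $\big\lceil\bar R+\sqrt{2\bar R\kappa}+\kappa\big\rceil$ vehicles.*

*Proof.* Choose $\xi_i$ independently and uniformly in $[0,1)$. Start customer $i$ at level $\Delta_i(1-\xi_i)$, and let its cumulative delivery through period $t$ be

$$\Delta_i\Big\lfloor\xi_i+\sum_{\tau\le t}r_{i\tau}/\Delta_i\Big\rfloor.$$

Its level stays in $(0,\Delta_i]\subseteq[0,d_i]$. Its delivery in period $t$ belongs to $\{0,\Delta_i,2\Delta_i\}$ and has mean $r_{it}$.

The nonzero deliveries are powers of two not exceeding 1. If their total in period $t$ is $S_t$, loading them in decreasing order uses $\lceil S_t\rceil$ vehicles without splitting. For $a=\sqrt{2\bar R\kappa}+\kappa$, the Chernoff bound gives

$$\Pr(S_t\ge\bar R+a)\le\exp\left(-\frac{a^2}{2\bar R+a}\right)\le\frac1{2H}.$$

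With probability at least $1/2$, the claimed fleet suffices in all periods. Lemma 1 completes the proof. ∎

## 6 | SENSITIVITY TO STORAGE

Table 1 evaluates the tight bound of Theorems 1 and 2. Half a period of additional storage removes about 95% of the asymptotic worst-case loss.

**TABLE 1** Asymptotic worst-case increase caused by forbidding split deliveries.

| $\sigma$ | 1 | 1.25 | 1.4 | 25/17 | 1.5 | 1.75 | 2 |
|---|---|---|---|---|---|---|---|
| $\rho(\sigma)-1$ | 100% | 50% | 20% | 5.88% | 5.05% | 0.96% | 0% |

The tight instance for the ratio of 2 in [10] has $\sigma=1$. In contrast, the benchmark instances of [3] have constant demands, $U_i\in\{2r_i,3r_i\}$ and $I_i^0=U_i-r_i$. They are therefore 2-instances whenever no demand exceeds the vehicle capacity. The experiments in [10] use short horizons and few customers, so our bounds do not predict their percentages. They do show that, in the asymptotic regime of Theorem 2, the observed drop in routing savings occurs for every choice of constant demands.

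The freedom to choose quantities is essential. Under the order-up-to level policy, each delivery after the first equals the demand since the previous visit. If all demands are slightly above $1/2$, a customer cannot skip a period between visits, and no two customers can share a vehicle. The long-run fleet ratio then approaches 2 for any amount of storage. This is consistent with the larger benefits of splitting reported for that policy in [10].

## 7 | CONCLUSIONS

We quantified how storage replaces split deliveries under the maximum level policy. For stationary $\sigma$-instances, $\rho(\sigma)$ is the exact asymptotic worst-case ratio for the fleet size, and also for the routing cost when the radial cost dominates. With less than two periods of storage, splitting can save a constant fraction of the fleet. With two periods it saves at most one vehicle, and with three it saves none. For arbitrary demands, a safety stock of less than two deliveries per customer allows any plan with deliveries of at most one load to be made unsplit with the same fleet.

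We have not determined whether the additional vehicle in Theorem 3 is ever necessary, or whether the logarithmic routing factor in Theorem 4 can be replaced by a constant. The exact cost ratio as a function of $\sigma$ when the tour length is comparable to the radial cost also remains open.
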